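# Pre-training GP-UCB on Rough Sample Paths Can Require Exponentially Many Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained Bayesian optimization (BO) chooses the parameters of a BO algorithm by minimizing its average $T$-iteration regret on $N$ Gaussian process sample paths. Katayama et al. (2026) proved that the loss of this choice is $O_p(T/\sqrt N)$ for finitely many candidates, and left continuous parameters open. We show that no bound polynomial in the size of the problem holds under their assumptions, even for the single exploration weight of GP-UCB. For each Matérn smoothness $\nu\in(0,1)$, noise level and large $T$, we construct an interval domain, a prior mean and an initial dataset on which the expected uniform Monte Carlo error has order $(T-\log_{1/\nu}N)_+$, up to an additive constant. For any fixed $\kappa\in(0,1)$, the instance can be chosen so that minimizing the average over a whole interval of weights loses $\Omega(T)$ in Bayes regret, with constant probability, whenever $N\le\nu^{-(1-\kappa)T}$. With $N\ge\nu^{-T}$, the expected loss is $O(1)$. For algorithms that are Lipschitz in their parameters and data, we prove an upper bound with the same exponential base. A simple algorithm attains it on a fixed zero-mean prior when $N\ge\nu^{-T}$.

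## 1 Introduction

Bayesian optimization (BO) algorithms have parameters, such as exploration weights, that the likelihood of the surrogate model does not determine. Katayama et al. (2026) proposed choosing them by simulation. Their method, pre-trained BO, draws $N$ sample paths from the initial Gaussian process (GP) posterior, runs the algorithm for $T$ iterations on each path, and minimizes the average cumulative regret.

Their analysis assumes a Hölder condition on the GP, which they verify for the Gaussian kernel and all Matérn kernels. It gives a Monte Carlo (MC) error of $O_p(T/\sqrt N)$ at a fixed parameter. The same order holds for the excess Bayes regret of the parameter selected from a finite set. They observe that a continuous parameter would require uniform convergence, possibly under further conditions, and leave that case open.

It is natural to hope that a standard algorithm with one real parameter, run with a standard kernel, needs only polynomially many paths. We show that this is false. A BO run evaluates the sample path, computes a new query from the result, and evaluates the path again. If the path has Hölder exponent about $\nu<1$, each iteration can turn a perturbation of size $\delta$ into one of size $\delta^\nu$. After $t$ iterations, parameters that differ by $\exp(-\nu^{-t})$ can therefore produce clearly different queries. An interval then contains doubly exponentially many distinguishable configurations, which is enough to overfit exponentially many paths.

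We prove the following results.

- For GP-UCB with a correctly specified Matérn kernel of smoothness $\nu<1$, we construct an instance for each large $T$. Its expected uniform MC error has order $(T-\log_{1/\nu}N)_+$, up to an additive constant, for all $N$ simultaneously.
- On these instances, the minimizer of the MC objective can have excess Bayes regret linear in $T$. The worst-case number of paths needed to avoid this is $\nu^{-(1-o(1))T}$. For the kernel $e^{-|x-x'|}$, this is $2^{(1-o(1))T}$.
- For Lipschitz algorithms with $p$ parameters and a GP with Hölder exponent $\alpha<1$, we bound the expected uniform error by $O(\sqrt{p\,\alpha^{-T}/N})$. For $p=1$ and $N\ge\alpha^{-T}$, this order is attained on a prior that does not depend on $T$.

## 2 Pre-trained BO

### 2.1 Preliminary

Let $f\sim\mathcal{GP}(m,k)$ on a compact set $\mathcal X$. Iteration $t$ queries $x_t$ and observes $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma_{\rm noise}^2)$ and $\sigma_{\rm noise}\ge0$. All probabilities are conditional on an initial dataset $\mathcal D_0$. We write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation after $t$ iterations. GP-UCB (Srinivas et al., 2010) with weight $\beta$ selects

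$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}a(x),\qquad a(x)=\mu_{t-1}(x)+\beta\sigma_{t-1}(x),$$

with any measurable rule for ties.

Our lower bounds use the Matérn kernel $k(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)$, where $r=|x-x'|$ and $0<\nu<1$. It decreases strictly from $1$ to $0$ and satisfies

$$1-k(r)\asymp r^{2\nu}\quad(0\le r\le1),\qquad (-1)^jk^{(j)}(r)\sim c_\nu r^{\nu-1/2}e^{-r}\quad(r\to\infty,\ j\ge0).\tag{1}$$

Its reproducing kernel Hilbert space (RKHS) on $\mathbb R$ is the Sobolev space $H^{\nu+1/2}$, with an equivalent norm. These facts follow from the Bessel expansions and the spectral density (see Stein, 1999).

### 2.2 Continuous Parameter Configuration

For an algorithm with parameter $\theta\in\Theta$, define

$$R_T(\theta)=\sum_{t=1}^T\bigl(\max f-f(x_t)\bigr),\qquad \mathrm{BR}_T(\theta)=\mathbb E[R_T(\theta)],\qquad \widehat{\mathrm{BR}}_T(\theta)=\frac1N\sum_{i=1}^NR_T^{(i)}(\theta).$$

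The $N$ simulations are independent. Each has a sample path, a noise sequence and, if needed, a random seed, all of which are reused for every $\theta$.

An exact minimizer need not exist, so let $\hat\theta_N$ be any measurable choice with $\widehat{\mathrm{BR}}_T(\hat\theta_N)\le\inf_\Theta\widehat{\mathrm{BR}}_T+1$. We study the uniform error and the excess Bayes regret,

$$\mathrm{Err}=\sup_{\theta\in\Theta}\bigl|\widehat{\mathrm{BR}}_T(\theta)-\mathrm{BR}_T(\theta)\bigr|,\qquad \mathrm{Exc}=\mathrm{BR}_T(\hat\theta_N)-\inf_{\Theta}\mathrm{BR}_T.$$

They satisfy $\mathrm{Exc}\le2\,\mathrm{Err}+1$.

Katayama et al. assume that $(\mathbb E[(f(x)-f(x'))^2])^{1/2}\le L\|x-x'\|^\alpha$ for nearby points under the prior. Their Proposition 3.1 bounds the mean squared error at a fixed $\theta$ by $4C_{\mathcal D_0}T^2/N$, where $C_{\mathcal D_0}=\mathbb E\|f\|_\infty^2$.

## 3 Main Result: Overfitting of Pre-trained GP-UCB

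### 3.1 Construction of the Instance

Fix a large $T$ and a gap $\Delta\in[1/T,1]$. For a sufficiently large constant $b=b(\nu,\sigma_{\rm noise})$, set

$$B=b\sqrt{\log T},\quad \Theta=[B,4B],\quad D=10\log T,\quad \lambda=k(D),\quad v=1+\sigma_{\rm noise}^2.$$

The domain is $\mathcal X=[0,5TD]$. It contains $T$ *cells* $I_j=[jD,jD+1]$ and $T$ *safe points* $z_l=(T+3l)D$, for $1\le j,l\le T$. Let $F$ be the union of the cells and safe points.

With $h(u)=-u\log u-(1-u)\log(1-u)$, define the prior mean by

$$
\begin{aligned}
m(jD+u)&=-jT^{-4}+\lambda h(u)&&(0\le u\le1),\\
m(z_l)&=\Delta-lT^{-6},\\
m(x)&=\max\Bigl\{-B,\ \max_{z\in F}\bigl(m(z)-T|x-z|^\nu\bigr)\Bigr\}&&(x\notin F).
\end{aligned}
$$

The last formula also reproduces $m$ on $F$, so $m$ is $\nu$-Hölder with constant $T$.

Put $s_0=1-\Delta/(2B)$, and define $r_0$ by $k(r_0)^2=v(1-s_0^2)$. As $T\to\infty$ we have $k(r_0)\to0$, and (1) gives $r_0\le\log T$. The dataset $\mathcal D_0$ has inputs $0,z_1+r_0,\dots,z_T+r_0$, and each observed value equals the prior mean at that input. Thus $\mu_0=m$.

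### 3.2 Behavior of the Monte Carlo Objective

An unvisited cell has mean close to $0$ and standard deviation close to $1$. An unvisited safe point has mean close to $\Delta$ and standard deviation close to $s_0$. With high probability, GP-UCB with $\beta=B$ visits the safe points, while GP-UCB with $\beta\ge3B$ visits the cells in order. The first choice is better by about $\Delta T$ in expectation.

Inside a cell, the position of the query responds smoothly to the preceding observation. The $t$-th reward is therefore a $t$-fold composition of rough functions of $\beta$. Once $t$ exceeds $\log_{1/\nu}N$, we can reweight the values of $\beta$ toward those with high average reward on the $N$ paths. The roughness then separates the favored runs again, so the reweighting can be repeated at every later iteration. As a result, a single $\beta$ gains a constant per remaining iteration on the training paths. This gain is absent on a new path.

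### 3.3 Theoretical Properties

Write $Q=(T-\log_{1/\nu}N)_+$.

**Theorem 3.1.** *Let $\nu\in(0,1)$ and $\sigma_{\rm noise}\ge0$. There are positive constants $b,c,C,T_0$, depending only on these two values, with the following property. For $T\ge T_0$ and $\Delta\in[1/T,1]$, consider GP-UCB with $\beta\in\Theta$ on the instance of Section 3.1. Then $C_{\mathcal D_0}\le C\log T$, and for every $N\ge1$:*

*(a)* $\;cQ-C\le\mathbb E[\mathrm{Err}]\le C(Q+1)$.

*(b) If $Q\ge C\Delta T$, then $\mathbb P(\mathrm{Exc}\ge c\Delta T-C)\ge c$.*

Appendix B gives the proof. Informally, part (a) says that multiplying $N$ by $1/\nu$ protects one more iteration from overfitting. Taking $\Delta$ to be a small multiple of $\kappa$ gives the following consequence.

**Corollary 3.1.** *Fix $\nu\in(0,1)$, $\sigma_{\rm noise}\ge0$ and $\kappa\in(0,1)$. For all large $T$, there is an instance of Section 3.1 on which*

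$$\mathbb P(\mathrm{Exc}\ge c\kappa T)\ge c\quad\text{for all }N\le\nu^{-(1-\kappa)T},\qquad \mathbb E[\mathrm{Exc}]\le C\quad\text{for all }N\ge\nu^{-T}.$$

*Here $c,C>0$ depend only on $\nu$ and $\sigma_{\rm noise}$.*

The instance satisfies the assumption of Katayama et al. with $\alpha=\nu$ and $L=O(T)$. Taking $N=\lfloor\nu^{-T/2}\rfloor$ rules out every general bound on Err or Exc of the form

$$\mathrm{poly}\bigl(T,L,C_{\mathcal D_0},|\mathcal D_0|,\operatorname{diam}\mathcal X,\operatorname{diam}\Theta\bigr)\cdot N^{-\gamma},\qquad\gamma>0.$$

Every algorithm has Bayes regret $O(T\sqrt{\log T})$ on this instance, so the loss in the corollary is within a factor $O(\sqrt{\log T})$ of the largest possible. The weights in $\Theta$ have the order $\sqrt{\log T}$ used in the regret theory of GP-UCB.

## 4 Extensions

### 4.1 Upper Bound for Lipschitz Algorithms

Call an algorithm *$\Lambda$-Lipschitz* if, for each $t$ and each random seed, $x_t$ is a $\Lambda$-Lipschitz function of $(\theta,x_1,y_1,\dots,x_{t-1},y_{t-1})$. Distances are measured in the maximum norm.

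**Proposition 4.1.** *Let $\mathcal X\subset\mathbb R^d$ be compact, $\Theta\subset[0,1]^p$ and $\alpha\in(0,1)$. Suppose the initial posterior satisfies*

$$\mathbb E[f(x)^2]\le L^2,\qquad \mathbb E[(f(x)-f(x'))^2]\le L^2\|x-x'\|^{2\alpha}\qquad(x,x'\in\mathcal X).\tag{2}$$

*Then every $\Lambda$-Lipschitz algorithm satisfies*

$$\mathbb E[\mathrm{Err}]\le C\sum_{t=1}^T\min\Bigl\{1,\sqrt{p\,\alpha^{-t}/N}\Bigr\},$$

*where $C$ depends only on $\alpha,L,\Lambda$ and $\mathcal X$.*

Appendix A gives the proof. The sum is $O(\sqrt{p\,\alpha^{-T}/N})$, so the rate $N^{-1/2}$ extends to continuous parameters for this class. Maximizers of acquisition functions can jump, so the condition is a real restriction.

### 4.2 Lower Bound on a Fixed Prior

The instance in Section 3 changes with $T$. For general Lipschitz algorithms, the exponential factor already appears on a fixed prior. Let $\Theta=[0,1]$ and $\ell_t=4^{t-T}/2$, and consider the $1$-Lipschitz algorithm

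$$x_1=\ell_1(1+\theta),\qquad x_t=\ell_t\Bigl(1+\frac1{1+e^{-y_{t-1}}}\Bigr)\quad(t\ge2).\tag{3}$$

**Proposition 4.2.** *Let $f$ be the zero-mean Matérn GP on $[0,1]$ with $\nu\in(0,1)$, and let $\mathcal D_0$ be empty. There are $c,C>0$, depending only on $\nu$ and $\sigma_{\rm noise}$, such that for $T,N\ge C$, algorithm (3) satisfies*

$$\mathbb P\Bigl(\mathrm{Err}\ge c\min\bigl\{1,\sqrt{\nu^{-T}/N}\bigr\}\Bigr)\ge\frac14.$$

Appendix C gives the proof. For $N\ge\nu^{-T}$, this matches Proposition 4.1 up to a constant factor.

## 5 Related Work

**Tuning algorithms on sampled problems.** Our question comes from Katayama et al. (2026) and belongs to data-driven algorithm design (Gupta and Roughgarden, 2017). The closest general result is that of Sharma and Suggala (2025), who tune real parameters of bandit algorithms, including the noise parameter of GP-UCB. They assume that the realized loss is piecewise constant in the parameter, and their sample complexity is logarithmic in the expected number of pieces. That structure is absent when queries move continuously. Sharma (2026) gives lower bounds for step-size tuning that grow polynomially with the number of iterations. To our knowledge, an exponential lower bound for pre-training a BO algorithm has not appeared before.

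**Optimization with reused simulations.** Ng and Jordan (2000) study policy search with reused randomness. Under Lipschitz and pseudo-dimension conditions, they prove bounds polynomial in the horizon. They also construct a deliberately complicated simulator for which uniform convergence fails. In our example the irregularity comes from ordinary Matérn paths, and we determine its cost. Lew et al. (2022) give uniform bounds for Hölder function classes. Proposition 4.1 combines a bound of that type with control of the Hölder exponent along a run. Wang et al. (2023) show that chaotic dynamics can make policy objectives fractal.

**Iterated random functions.** The multiplication of Hölder exponents is familiar from iterated Brownian motion (Burdzy, 1993). Curien and Konstantopoulos (2014) control repeated composition of Brownian motions with the potential $|x-x'|^{-1/2}$. We borrow this potential and take its product over the $N$ paths. We combine it with the exponential reweighting and telescoping partition functions used for directed polymers (see Comets, 2017). The additional step is to show that the product potential stays under control during repeated selection, so that Sudakov's inequality applies at every iteration.

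## 6 Conclusion

Minimizing simulated regret over one real parameter of GP-UCB can require $\nu^{-(1-o(1))T}$ sample paths for a Matérn kernel with $\nu<1$, and $\nu^{-T}$ paths suffice on our instances. The same base is optimal for the uniform error of Lipschitz algorithms.

The results have three limitations. The GP-UCB instance uses a designed prior mean and initial dataset. The mechanism needs rough paths, and we make no claim for the Gaussian kernel. Finally, the lower bound on excess regret concerns near-exact minimization over an interval in exact arithmetic. A coarse grid avoids the failure on our instance, and we do not show that an outer BO with a small budget finds the overfitted weights. How much such a search can overfit remains open.

---

# Appendix

A bar denotes an average over the $N$ simulations. Constants $c,C$ may change from line to line.

## A Proof of Proposition 4.1

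We first state the standard tools used in all three appendices.

**Theorem A.1** (Gaussian processes; Adler and Taylor, 2007; Vershynin, 2018).

1. *(Borell–TIS.) The supremum of an almost surely bounded separable Gaussian process with variances at most $s^2$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2s^2)}$.*
2. *(Sudakov.) If $(X_1,\dots,X_K)$ is centered Gaussian and $\mathbb E(X_i-X_j)^2\ge\delta^2$ for $i\ne j$, then $\mathbb E\max_jX_j\ge c\,\delta\sqrt{\log K}$, with $c$ universal.*
3. *(Modulus of continuity.) If a continuous Gaussian process $G$ satisfies (2), then*

$$H(G)=1+\|G\|_\infty+\sup_{x\ne x'}\frac{|G(x)-G(x')|}{\|x-x'\|^\alpha\sqrt{\log(e+1/\|x-x'\|)}}$$

*has a sub-Gaussian tail, with constants depending only on $L,\alpha,\mathcal X$.*

Part 3 is Dudley's entropy bound at each dyadic scale, combined with part 1 and a union bound.

**Theorem A.2** (Bracketing; van der Vaart, 1998, Corollary 19.35). *Let $(X_\theta)$ be a process indexed by $\Theta\subset[0,1]^p$, and let $\gamma\in(0,1]$. Suppose a random variable $U$ satisfies $|X_\theta|\le U$ and $|X_\theta-X_{\theta'}|\le U\|\theta-\theta'\|^\gamma$. Then, with $C$ universal,*

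$$\mathbb E\sup_\theta|\bar X_\theta-\mathbb EX_\theta|\le C\sqrt{\frac{p\,\mathbb E[U^2]}{\gamma N}}.$$

This form follows by using the brackets $X_\theta\pm rU$, with $\theta$ in a net of mesh $r^{1/\gamma}$.

The next lemma allows a different process at each iteration, which Appendix B needs.

**Lemma A.1.** *Let $\mathcal X,\Theta,\alpha$ be as in Proposition 4.1. Let $G_1,\dots,G_T$ be continuous Gaussian processes satisfying (2), with arbitrary dependence. Let $x_t:\Theta\to\mathcal X$ be random maps and put $X_t(\theta)=G_t(x_t(\theta))$. Suppose that*

$$\|x_t(\theta)-x_t(\theta')\|\le\Lambda\max\Bigl\{\|\theta-\theta'\|,\ \max_{s<t}\|x_s(\theta)-x_s(\theta')\|,\ \max_{s<t}|X_s(\theta)-X_s(\theta')|\Bigr\}.$$

*Then $\mathbb E\sup_\theta|\bar X_t(\theta)-\mathbb EX_t(\theta)|\le C\min\{1,\sqrt{p\,\alpha^{-t}/N}\}$, where $C=C(\alpha,L,\Lambda,\mathcal X)$.*

*Proof.* Write $H_s=H(G_s)$. The constant bound follows from $|X_t|\le H_t$. For the other bound, fix $\theta,\theta'$, and set $\delta_0=\|\theta-\theta'\|$ and

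$$\delta_s=1\wedge\max\{\delta_{s-1},\ \|x_s(\theta)-x_s(\theta')\|,\ |X_s(\theta)-X_s(\theta')|\}.$$

For bounded $r$ and $\rho\in(0,1)$, we have $\sqrt{\log(e+1/r)}\le C\rho^{-1/2}r^{-\alpha\rho}$. Hence

$$\delta_s\le CH_s\,\rho^{-1/2}\,\delta_{s-1}^{\alpha(1-\rho)}.$$

This follows from the hypothesis if $\delta_{s-1}<1$, and is trivial otherwise.

At step $s=t-j$, take $\rho=(j+2)^{-2}$. Since $\prod_{j\ge0}(1-(j+2)^{-2})=1/2$, iteration gives

$$\delta_t\le\delta_0^{\alpha^t/2}\prod_{j=0}^{t-1}\bigl(C(j+2)H_{t-j}\bigr)^{\alpha^j}.$$

The product of the deterministic factors is bounded, because $\sum_j\alpha^j\log(C(j+2))<\infty$. By the weighted AM–GM inequality,

$$\prod_jH_{t-j}^{\alpha^j}\le1+(1-\alpha)\sum_j\alpha^jH_{t-j}^{1/(1-\alpha)}.$$

Each moment of the right side is bounded uniformly in $t$. Finally, $|X_t(\theta)-X_t(\theta')|\le2H_t\delta_t$. Theorem A.2 therefore applies with $\gamma=\alpha^t/2$ and $\mathbb E[U^2]\le C$. ∎

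*Proof of Proposition 4.1.* The noise is shared between parameters, so differences of observations equal differences of function values. Apply Lemma A.1 with every $G_t=f$, and sum over $t$. The remaining term $T\max f$ contributes at most $CT/\sqrt N$, which is at most a constant times the stated sum. ∎

## B Proof of Theorem 3.1

Throughout this appendix, $T$ is large and constants depend only on $\nu$ and $\sigma_{\rm noise}$. By (1), $\lambda=T^{-10+o(1)}$.

Conditioning reduces variances and increment variances. Apply Theorem A.1 to $f-m$ on each unit interval and take a union bound. Together with $\|m\|_\infty\le B$, this gives $C_{\mathcal D_0}\le C\log T$.

Let $G_1,\dots,G_T$ be centered Matérn GPs on $[0,1]$, and let $Z_1,\dots,Z_T\sim\mathcal N(0,s_0^2)$. Take all of them independent, and independent of the noise. Choose $M=C\sqrt{\log T}$ so that

$$\mathbb P\Bigl(\max_t\max\{\|G_t\|_\infty,|Z_t|,|\varepsilon_t|\}>M/2\Bigr)\le T^{-5}.\tag{4}$$

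This choice does not depend on $b$.

### B.1 The Queries of GP-UCB

The *residual* of an observation $(x,y)$ is $y-m(x)$. Call a dataset *admissible* if it consists of $\mathcal D_0$ and at most one observation in each cell and at each safe point, with all residuals in $[-M,M]$. Put $\phi(\beta)=\Delta(1-\beta/(2B))\in[-1,1]$.

**Lemma B.1.** *If $b$ is large enough, the following hold for every admissible dataset and every $\beta\in\Theta$.*

1. *On visited cells and at visited safe points, $a\le\beta-2$.*
2. *On an unvisited cell $I_j$, $|a-\beta+jT^{-4}|\le T^{-9}$.*
3. *At an unvisited safe point, $|a(z_l)-\beta-\phi(\beta)+lT^{-6}|\le T^{-9}$.*
4. *If some safe point is unvisited, every maximizer of $a$ lies in $F$.*

*Proof.* Let $\mathbf K$ be the covariance matrix of the observations, including noise, and let $\boldsymbol\eta$ be their residuals. Let $\mathbf k(x)$ be their covariances with $f(x)$, and put $\mathbf w=\mathbf K^{-1}\mathbf k$. The posterior satisfies

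$$\mu-m=\mathbf w^\top\boldsymbol\eta,\qquad\sigma^2=1-\mathbf k^\top\mathbf w.$$

The diagonal entries of $\mathbf K$ equal $v\ge1$. Its off-diagonal row sums are at most $k(r_0)+C\lambda\le1/2$. Thus $\mathbf K^{-1}$ has operator norm at most $2$ on $\ell_1$ and on $\ell_2$. Since $\|\mathbf k(x)\|_1\le C$, we get $|\mu-m|\le CM$ everywhere, with $C$ independent of $b$.

*Part 1.* There is an observation within distance $1$, so $\sigma^2\le1-k(1)^2/v$. Hence $a\le1+CM+(1-c)\beta$. This is at most $\beta-2$ when $b$ is large.

*Part 2.* Here $\|\mathbf k\|_1=O(\lambda)$, so $a=-jT^{-4}+\beta+O(B\lambda)$.

*Part 3.* Let $\mathbf e$ be the coordinate vector of the input $z_l+r_0$. Then $\|\mathbf k(z_l)-v^{-1}k(r_0)\mathbf K\mathbf e\|_1=O(\lambda)$, so

$$\|\mathbf w(z_l)-v^{-1}k(r_0)\mathbf e\|_1=O(\lambda).\tag{5}$$

That input has residual zero. Hence $\mu(z_l)=m(z_l)+O(M\lambda)$ and $\sigma(z_l)=s_0+O(\lambda)$. The claim follows from $\Delta+\beta s_0=\beta+\phi(\beta)$.

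*Part 4.* The RKHS norm of $\mu-m$ is at most $(\boldsymbol\eta^\top\mathbf K^{-1}\boldsymbol\eta)^{1/2}\le CM\sqrt T$. Also $|\sigma(x)-\sigma(x')|\le\sqrt{2-2k(|x-x'|)}$. By (1), $a-m$ is therefore $\nu$-Hölder with constant $C(M\sqrt T+B)<T$.

Let $x\notin F$. If $m(x)=m(z)-T|x-z|^\nu$ for some $z\in F$, then $a(x)<a(z)$. Otherwise $m(x)=-B$, and $a(x)\le-B+CM+\beta\le\beta-2$. This is less than the value at an unvisited safe point. ∎

Next we locate the maximizer inside a cell.

**Lemma B.2.** *For each $t\le T$ there is a smooth decreasing bijection $Y_t:(0,1)\to\mathbb R$, depending on $\beta\in\Theta$, $u_1,\dots,u_{t-1}\in[0,1]$ and $\eta_1,\dots,\eta_{t-2}\in\mathbb R$, such that*

$$c(1+|Y_t|)\le-\partial_uY_t\le Ce^{C|Y_t|}.\tag{6}$$

*With $\eta_0=0$, the map $\Phi_t(\beta,u_{<t},\eta_{<t})=Y_t^{-1}(\eta_{t-1})$ has the following properties.*

1. *Suppose the data consist of $\mathcal D_0$ and the inputs $sD+u_s$ for $1\le s<t$, with residuals $\eta_s\in[-M,M]$. Then $tD+\Phi_t$ is the unique maximizer of $a$ on $I_t$.*
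2. *$\Phi_t$ is $C$-Lipschitz in $(\beta/B,u_{<t},\eta_{<t})$ in the maximum norm.*
3. *$|\Phi_1(\beta)-\Phi_1(\beta')|\ge T^{-11}|\beta-\beta'|$.*

*Proof.* Use the inputs of property 1, giving the initial input $0$ the index $0$ and the position $u_0=0$. Let $x=tD+u$ and $k_*(u)=k(D+u-u_{t-1})$.

All inputs other than the one with index $t-1$ are at distance at least $2D-1$ from $x$. By (1), their covariances with $f(x)$ sum to $T^{-20+o(1)}$, and the same bound holds for derivatives. No safe point has been visited, so $\mathbf K^{-1}=v^{-1}\mathbf I+O(\lambda)$ and $\partial_{u_s}\mathbf K^{-1}=O(\lambda)$ in the $\ell_1$ operator norm. Consequently,

$$\mathbf w=v^{-1}k_*\mathbf e_{t-1}+O(\lambda T^{-9})\ \text{ in }\ell_1,\qquad\sigma^2=1-v^{-1}k_*^2+O(\lambda^2T^{-9}).\tag{7}$$

The remainders obey the same bounds after applying $\partial_u$, $\partial_{u_s}$, $\partial_u^2$ or $\partial_u\partial_{u_s}$.

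Let $\chi$ be a smooth $1$-Lipschitz function with $|\chi|\le2M$ and $\chi(y)=y$ on $[-M,M]$. Define

$$P=-\lambda^{-1}\partial_uw_{t-1},\qquad q=\lambda^{-1}\partial_u\Bigl(\beta\sigma+\sum_{s=1}^{t-2}\chi(\eta_s)w_s\Bigr).$$

By (1) and (7), $P=(1+o(1))v^{-1}e^{u_{t-1}-u}$, $|\partial_uP|\le2P$ and $\sum_s|\partial_{u_s}P|\le C$. Moreover, $|q|\le T^{-7}$, and $q$ is $T^{-7}$-Lipschitz in $(u,\beta/B,u_{<t},\eta_{<t-1})$.

Put $\psi(u)=\log\frac u{1-u}=-h'(u)$ and $Y_t=(q-\psi)/P$. Then

$$-P\,\partial_uY_t=\psi'-\partial_uq+(q-\psi)\,\partial_uP/P.$$

Since $\psi'=2+2\cosh\psi\ge4+\psi^2\ge4|\psi|$, the right side lies between $\psi'/4$ and $2\psi'$. Substituting $\psi=q-PY_t$ proves (6). The limits of $Y_t$ at $0$ and $1$ are $+\infty$ and $-\infty$, so it is a bijection.

For the data in property 1, $\partial_ua(tD+u)=\lambda P\,(Y_t(u)-\eta_{t-1})$. This proves that property.

The absolute derivatives of $Y_t$ with respect to $(\beta/B,u_{<t},\eta_{<t-1})$ sum to at most $C(1+|Y_t|)$. Implicit differentiation and the lower bound in (6) give property 2.

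For $t=1$, the defining equation is $\psi(u)=\beta\lambda^{-1}\partial_u\sigma$. By (7), $\partial_u\sigma\asymp\lambda^2$ is positive and $\partial_u^2\sigma=O(\lambda^2)$. Thus $\Phi_1=1/2+o(1)$ and $d\Phi_1/d\beta\ge c\lambda\ge T^{-11}$. ∎

### B.2 Reduction to Independent Cells

**Lemma B.3.** *There is a coupling, independent of the noise, under which the following holds with probability at least $1-T^{-8}$: for all $j,l$ and $u\in[0,1]$,*

$$(f-m)(jD+u)=G_j(u),\qquad(f-m)(z_l)=Z_l.$$

*Proof.* Both sides define centered GPs on $F$. Let $\Sigma$ be the posterior covariance given $\mathcal D_0$, and let $\Sigma^\circ$ be the covariance of the right sides. By (1), (5) and the posterior covariance formula, $\Sigma-\Sigma^\circ=O(\lambda)$ on each pair of components of $F$. The same holds after taking up to two derivatives in each cell variable.

The RKHS $\mathcal H$ of $\Sigma^\circ$ is an orthogonal sum over the $2T$ components. Since $\nu+1/2<2$, the space $H^2[0,1]$ embeds boundedly in the RKHS of a cell. Taking tensor products gives

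$$\delta:=\|\Sigma-\Sigma^\circ\|_{\mathcal H\otimes\mathcal H}\le CT\lambda\le T^{-8}.$$

For a finite set $S\subset F$, let $\xi_j$ be the eigenvalues of $(\Sigma^\circ_S)^{-1/2}(\Sigma_S-\Sigma^\circ_S)(\Sigma^\circ_S)^{-1/2}$. The Frobenius norm of this matrix is the RKHS norm of the restriction of $\Sigma-\Sigma^\circ$ to $S\times S$. Hence $\sum_j\xi_j^2\le\delta^2$.

The Kullback–Leibler divergence between the two laws on $S$ is $\frac12\sum_j(\xi_j-\log(1+\xi_j))\le\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta$. Let $S$ increase to a dense subset of $F$. The same bound then holds for the laws of the continuous paths, and we take a maximal coupling. ∎

For every $\beta\in\Theta$ and $t\le T$, define an auxiliary run by

$$u_t(\beta)=\Phi_t\bigl(\beta,u_{<t}(\beta),\eta_{<t}(\beta)\bigr),\qquad\eta_t(\beta)=G_t(u_t(\beta))+\varepsilon_t.$$

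Let $J(\beta)$ be the number of $j\in\{1,\dots,T\}$ with $-jT^{-4}\ge\phi(\beta)+T^{-4}/2$. Then $J(B)=0$, and $J=T$ on $[3B,4B]$. We compare the actual total reward $V(\beta)=\sum_tf(x_t)$ with

$$V^\circ(\beta)=\Delta\,(T-J(\beta))+\sum_{t\le J(\beta)}G_t(u_t(\beta))+\sum_{l\le T-J(\beta)}Z_l.\tag{8}$$

**Lemma B.4.** *We have*

$$\sup_\beta|\mathbb EV(\beta)-\Delta(T-J(\beta))|\le C,\qquad\mathbb E\sup_\beta|\bar V(\beta)-\bar V^\circ(\beta)|\le C\bigl(1+\sqrt{T/N}\bigr).$$

*Proof.* Let $\Omega_0$ be the event that the coupling succeeds and the maximum in (4) is at most $M/2$. Its complement has probability at most $T^{-4}$. On $\Omega_0$, Lemma B.1 and induction show that the data remain admissible for every $\beta$.

Write $J=J(\beta)$. By Lemma B.1, unvisited cells are preferred in order of their index, and so are unvisited safe points. An unvisited cell $I_j$ with $j\le J$ beats every safe point. A cell with $j\ge J+2$ satisfies $-jT^{-4}<\phi(\beta)-T^{-4}/2$, so it loses to every unvisited safe point.

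By Lemma B.2, the first $J$ queries are therefore $tD+u_t(\beta)$. The remaining queries are $z_1,z_2,\dots$ in order, apart from at most one query in $I_{J+1}$. On $\Omega_0$, it follows that

$$|V(\beta)-V^\circ(\beta)|\le2+\|G_{J+1}\|_\infty+|Z_{T-J}|,\tag{9}$$

where the last two terms are omitted if $J=T$.

The variable $\sup_\beta|V-V^\circ|$ has $L^2$ norm $O(T\sqrt{\log T})$. By Cauchy–Schwarz, its expectation on the complement of $\Omega_0$ is at most $1$.

The position $u_t(\beta)$ is independent of $G_t$, so $\mathbb EV^\circ(\beta)=\Delta(T-J)$. Together with (9), this proves the first bound.

For the second, average (9) over the simulations before maximizing over $J$. Each of the $O(T)$ resulting averages has mean $O(1)$ and variance $O(1/N)$. The expected maximum is at most the largest mean plus the square root of the sum of the variances. ∎

### B.3 Overfitting of the Auxiliary Run

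Let $\mathcal F_t$ be generated by $G_s^{(i)}$ and $\varepsilon_s^{(i)}$ for $s\le t$ and $i\le N$. Define

$$S_t(\beta)=\sum_{i=1}^NG_t^{(i)}\bigl(u_t^{(i)}(\beta)\bigr),\qquad A_t=\frac1N\sup_{\beta\in\Theta}|S_t(\beta)|,\qquad n=\lceil\log_{1/\nu}N\rceil+1.$$

Lemma A.1 and Lemma B.2(2) give $\mathbb EA_t\le C\sqrt{\nu^{-t}/N}$. Also, $A_t$ is at most the average of $\|G_t^{(i)}\|_\infty$. Hence

$$\sum_{t\le n\wedge T}\mathbb EA_t\le C,\qquad\mathbb E[A_t^2]\le C.\tag{10}$$

The next lemma shows that one iteration pushes two nearby runs apart.

**Lemma B.5.** *For each simulation, each $t<T$ and all $\beta\ne\beta'$,*

$$\mathbb E\bigl[|u_{t+1}(\beta)-u_{t+1}(\beta')|^{-1/2}\,\big|\,\mathcal F_{t-1}\bigr]\le C\,|u_t(\beta)-u_t(\beta')|^{-\nu/2}.$$

*Proof.* Conditioning on $\mathcal F_{t-1}$ fixes $u_t$ and the function $Y_{t+1}$ in both runs. Let $r=|u_t(\beta)-u_t(\beta')|$, which we may assume positive. Write $\eta=\eta_t(\beta)$, and let $Y$ be the function $Y_{t+1}$ of the run with $\beta'$.

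Now also condition on $\eta$, which fixes $u_{t+1}(\beta)$. Then $\eta_t(\beta')\sim\mathcal N(\rho\eta,\tau^2)$, where $\rho=1-(1-k(r))/v\in(0,1)$ and $\tau^2=v(1-\rho^2)$. By (1), $cr^{2\nu}\le\tau^2\le v$.

By (6), the conditional density of $u_{t+1}(\beta')=Y^{-1}(\eta_t(\beta'))$ at $u$ is at most

$$\frac C\tau\exp\Bigl(C|Y(u)|-\frac{(Y(u)-\rho\eta)^2}{2v}\Bigr)\le Cr^{-\nu}e^{C|\eta|}.$$

If a variable $U$ has density at most $\Gamma$, then for any $u$,

$$\mathbb E|U-u|^{-1/2}\le\int_0^\infty\min\{1,2\Gamma x^{-2}\}\,dx=2\sqrt{2\Gamma}.$$

Apply this bound and integrate over $\eta\sim\mathcal N(0,v)$. ∎

**Lemma B.6.** *For every $N\ge1$,*

$$\mathbb E\sup_{\beta\in[3B,4B]}\frac1N\sum_{t=1}^TS_t(\beta)\ge cQ-C.$$

*Proof.* The left side is nonnegative, because each $S_t(\beta)$ is centered. It is nonincreasing in $N$, because an average of $N+1$ terms is the average of its leave-one-out averages. Replacing $N$ by $\max\{N,\lceil\nu^{-T/2}\rceil\}$ leaves a value of $Q$ that is at least $Q/2-C$. We may therefore assume $N\ge\nu^{-T/2}$. We may also assume $n\le T$, since otherwise $Q\le2$.

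*Step 1: reweighting.* Let $\pi_n$ be the uniform distribution on $[3B,4B]$. For $n\le t\le T$, define

$$\zeta_t=\int e^{S_t}\,d\pi_t,\qquad d\pi_{t+1}=\zeta_t^{-1}e^{S_t}\,d\pi_t.$$

Then $\pi_t$ is $\mathcal F_{t-1}$-measurable, and

$$\sup_{\beta\in[3B,4B]}\sum_{t=n}^TS_t(\beta)\ge\log\int e^{\sum_{t=n}^TS_t}\,d\pi_n=\sum_{t=n}^T\log\zeta_t.\tag{11}$$

We will show that $\mathbb E\log\zeta_t\ge cN$ for each such $t$.

*Step 2: initial separation.* Define

$$W_t(\beta,\beta')=\prod_{i=1}^N\bigl|u_t^{(i)}(\beta)-u_t^{(i)}(\beta')\bigr|^{-1/2},\qquad\mathcal E_t=\iint W_t\,d\pi_t\,d\pi_t.$$

Both quantities are at least $1$. Lemma B.5, independence of the simulations and Jensen's inequality give

$$\mathbb E[W_{t+1}^s\mid\mathcal F_{t-1}]\le e^{CsN}W_t^{\nu s}\qquad(0<s\le1).\tag{12}$$

Iterate (12) with $s=1,\nu,\nu^2,\dots$. The position $u_1=\Phi_1(\beta)$ is the same in all simulations, and $N\nu^{n-1}\le1$. By Lemma B.2(3),

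$$\mathbb EW_n\le e^{CN/(1-\nu)}\,W_1^{\nu^{n-1}}\le e^{CN/(1-\nu)}\,T^{6}\,|\beta-\beta'|^{-1/2}.$$

The last factor has a bounded integral against $\pi_n\otimes\pi_n$, and $T^6\le e^N$. Hence $\mathbb E\log\mathcal E_n\le CN$.

*Step 3: separation survives reweighting.* The density of $\pi_{t+1}$ with respect to $\pi_t$ is at most $e^{2NA_t}$. Thus

$$\log\mathcal E_{t+1}\le4NA_t+\log\iint W_{t+1}\,d\pi_t\,d\pi_t.$$

Apply conditional Jensen's inequality given $\mathcal F_{t-1}$, then (12), and then $\iint W_t^\nu\,d\pi_t\,d\pi_t\le\mathcal E_t^\nu$. This gives

$$\mathbb E\log\mathcal E_{t+1}\le CN+\nu\,\mathbb E\log\mathcal E_t.$$

Because $\nu<1$, there is a constant $C_1$ with $\mathbb E\log\mathcal E_t\le C_1N$ for all $n\le t\le T$.

*Step 4: the gain from one iteration.* Let $\omega\in(0,1/2)$ be a small constant, and put $K=\lceil e^{\omega N}\rceil$. Since $N$ is large, $\omega N\le\log K\le2\omega N$. Given $\mathcal F_{t-1}$, draw $\beta_1,\dots,\beta_K$ independently from $\pi_t$, using fresh randomness. Jensen's inequality over these draws gives

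$$\mathbb E\log\zeta_t\ge\mathbb E\log\Bigl(\frac1K\sum_je^{S_t(\beta_j)}\Bigr)\ge\mathbb E\max_jS_t(\beta_j)-\log K.\tag{13}$$

By Markov's inequality, $\mathcal E_t\le e^{2C_1N}$ with probability at least $1/2$. On this event, apply Markov's inequality to each of the at most $e^{2N}$ pairs. With conditional probability at least $1/2$,

$$W_t(\beta_j,\beta_l)\le2e^{(2C_1+2)N}\qquad\text{for all }j\ne l.\tag{14}$$

So (14) holds with probability at least $1/4$.

Given $\mathcal F_{t-1}$ and the draws, the vector $(S_t(\beta_j))_j$ is centered Gaussian. Under (14), the bound (1) and the AM–GM inequality show that its increments have variance

$$\sum_{i=1}^N2\Bigl(1-k\bigl(|u_t^{(i)}(\beta_j)-u_t^{(i)}(\beta_l)|\bigr)\Bigr)\ge cN\,W_t(\beta_j,\beta_l)^{-4\nu/N}\ge c'N.$$

Sudakov's inequality then bounds the conditional expected maximum below by $c\sqrt{N\log K}$. When (14) fails, that expectation is still nonnegative. By (13),

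$$\mathbb E\log\zeta_t\ge(c\sqrt\omega-2\omega)N,$$

where $c$ does not depend on $\omega$. For small $\omega$, this is a positive multiple of $N$.

Finally, sum this bound in (11) and divide by $N$. By (10), the iterations $t<n$ cost at most $C$. ∎

### B.4 Completion of the Proof

Since $T\le Q+n$ and $n/\sqrt N\le C$, we have

$$T/\sqrt N\le Q+C,\qquad\sqrt{T/N}\le\sqrt Q+C.\tag{15}$$

Let $Z^*=\max_{j\le T}|\sum_{l\le j}\bar Z_l|$. Doob's inequality gives $\mathbb EZ^*\le2\sqrt{T/N}$.

*Proof of (a).* We have

$$\mathrm{BR}_T(\beta)-\widehat{\mathrm{BR}}_T(\beta)=T\bigl(\mathbb E\max f-\overline{\max f}\bigr)+\bar V(\beta)-\mathbb EV(\beta).$$

The first term does not depend on $\beta$ and has mean zero. By Borell–TIS, its expected absolute value is at most $CT/\sqrt N$. Lemma B.4, (8), (10) and (15) give

$$\mathbb E[\mathrm{Err}]\le C(Q+1)+\sum_t\mathbb EA_t+\mathbb EZ^*\le C'(Q+1).$$

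For the lower bound, drop the absolute value in Err and restrict $\beta$ to $[3B,4B]$, where $J=T$. Lemmas B.4 and B.6 give

$$\mathbb E[\mathrm{Err}]\ge cQ-C(1+\sqrt Q)\ge cQ/2-C'.\qquad∎$$

*Proof of (b).* Write $\hat\beta=\hat\theta_N$, $\hat J=J(\hat\beta)$ and $p_t=\mathbb P(\hat J\ge t)$. The weight $\hat\beta$ maximizes $\bar V$ to within $1$. By Lemmas B.4 and B.6,

$$\mathbb E\bar V^\circ(\hat\beta)\ge cQ-C(1+\sqrt Q).$$

On the other hand, (8) gives $\bar V^\circ(\hat\beta)\le\Delta T+Z^*+\sum_tA_t\mathbf 1\{\hat J\ge t\}$. By Cauchy–Schwarz and (10),

$$\mathbb E\bar V^\circ(\hat\beta)\le\Delta T+C(1+\sqrt Q)+C\sum_{n<t\le T}\sqrt{p_t}.$$

Recall that $\Delta T\ge1$. If $Q$ is at least a sufficiently large constant times $\Delta T$, the two bounds imply $\sum_{n<t\le T}\sqrt{p_t}\ge c_2Q$ for a constant $c_2>0$.

This sum has at most $Q$ terms, so the average of $p_t$ over $n<t\le T$ is at least $c_2^2$. Since $p_t$ is nonincreasing, $\mathbb E\hat J=\sum_{t=1}^Tp_t\ge c_2^2T$. As $\hat J\le T$, we obtain

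$$\mathbb P(\hat J\ge c_2^2T/2)\ge c_2^2/2.$$

Finally, Lemma B.4 and $J(B)=0$ give $\mathrm{Exc}\ge\mathrm{BR}_T(\hat\beta)-\mathrm{BR}_T(B)\ge\Delta\hat J-C$. ∎

## C Proof of Proposition 4.2

We use strong local nondeterminism in the sense of Pitt (1978). For the Matérn GP and $0<r\le1$,

$$\operatorname{Var}\bigl(f(x)\mid f(z):|z-x|\ge r\bigr)\ge cr^{2\nu}.\tag{16}$$

To check this, take a smooth bump $\varphi$ with $\varphi(x)=1$ that vanishes at distance $r$ or more from $x$. It can be chosen with squared $H^{\nu+1/2}$ norm at most $Cr^{-2\nu}$. For points $z_j$ with $|z_j-x|\ge r$ and any coefficients $a_j$, the reproducing property gives

$$1=\Bigl(\varphi(x)-\sum_ja_j\varphi(z_j)\Bigr)^2\le Cr^{-2\nu}\,\mathbb E\Bigl(f(x)-\sum_ja_jf(z_j)\Bigr)^2,$$

which proves (16).

*Separation of two runs.* Fix $\theta\ne\theta'$ and put $r_t=|x_t(\theta)-x_t(\theta')|\le\ell_t$. The queries at iteration $t$ lie in $[\ell_t,2\ell_t]$. They are determined by the noise and by $f$ on $[0,\ell_t/2]$. Given this information, $f(x_t(\theta))-f(x_t(\theta'))$ is Gaussian. Its variance is at least $cr_t^{2\nu}$, by (16) with $r=r_t/2$.

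A Gaussian variable $X$ of variance $s^2$ satisfies $\mathbb E\log(1/|X|)\le\log(1/s)+C$, whatever its mean. The logistic function has derivative at least $e^{-|y|}/4$, and $|y_t|\le\|f\|_\infty+|\varepsilon_t|$. Therefore

$$\mathbb E\log(1/r_{t+1})\le C(T-t)+\nu\,\mathbb E\log(1/r_t).$$

Iterating gives $\mathbb E\log(1/r_T)\le C+\nu^{T-1}\log(1/|\theta-\theta'|)$. By Markov's inequality, there is $c_3>0$ such that $\mathbb P(r_T\ge c_3)\ge3/4$ whenever $|\theta-\theta'|\ge\exp(-\nu^{-T})$.

*Separation on a grid.* Take $K=\lfloor\exp(\min\{N/32,\nu^{-T}\})\rfloor$ equally spaced parameters in $[0,1]$. By Hoeffding's inequality, with probability at least $1-K^2e^{-N/8}\ge3/4$, every pair has $r_T\ge c_3$ in at least $N/2$ simulations.

This event belongs to the $\sigma$-field $\mathcal G$ generated by the noise and by all sample paths on $[0,1/4]$. Condition on $\mathcal G$, and suppose the event holds.

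*The last iteration.* Let $\tilde f^{(i)}=f^{(i)}-\mathbb E[f^{(i)}\mid\mathcal G]$, and define

$$S(\theta)=\frac1N\sum_i\tilde f^{(i)}\bigl(x_T^{(i)}(\theta)\bigr).$$

On the grid, $S$ is centered Gaussian with variances at most $1/N$. By (16), its increment variances are at least $c/N$. Write $\operatorname{osc}$ for the maximum minus the minimum over the grid. When $K$ is large, the Sudakov and Borell–TIS inequalities give $\operatorname{osc}S\ge c\sqrt{\log K/N}$ with conditional probability at least $3/4$.

Up to a term that does not depend on $\theta$, we have $\mathrm{BR}_T-\widehat{\mathrm{BR}}_T=U+S$, where $U$ is $\mathcal G$-measurable. The processes $S$ and $-S$ have the same conditional law, and

$$2\operatorname{osc}S\le\operatorname{osc}(U+S)+\operatorname{osc}(U-S).$$

Thus $\operatorname{osc}(U+S)\ge c\sqrt{\log K/N}$ with conditional probability at least $3/8$. Since $2\,\mathrm{Err}\ge\operatorname{osc}(U+S)$ and $\frac34\cdot\frac38>\frac14$, the proposition follows. ∎
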